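\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mc}{mc}

\title{Critical Margins Beyond the Leave-One-Out Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhandari and Shan (2025) showed that a linear classification can be verified with bounded disclosure exactly when its margin exceeds $1/3$. The reason is that $1/3$ is the best margin of one infinite hypothesis class, the Leave-One-Out class. We call a number \emph{critical} if it is the best margin of some infinite class, and we ask which numbers are critical.

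The largest critical margin is $1/3$. We prove that the next one is the algebraic number $0.33252\ldots$, and that the critical margins above $1/\sqrt{10}$ form an infinite sequence decreasing to $1/\sqrt{10}$. The main tool is a structure theorem: above $1/\sqrt{10}$, every class is, up to signs and repetitions, a bounded core together with one Leave-One-Out class. As a consequence, bounded disclosure verifies all labels in this range except those of a single document type. In contrast, every real number in $(0,0.215]$ is critical. The same statements hold for the accumulation points of the best margins of finite classes. Our construction also shows that every real number at least $1.82$ is the norm of an idempotent Schur multiplier.
\end{abstract}

\section{Introduction}

In electronic discovery, a defendant (Alice) classifies her documents and hands the responsive ones to a plaintiff (Bob). To confirm that nothing was withheld, Bob must also see some nonresponsive documents. \citet{dong} introduced protocols that keep this disclosure small.

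\citet{bs} characterized the necessary disclosure by the Leave-One-Out dimension. This is the size of the largest set of documents in which each document can be the only responsive one. For linear classifiers with margin $\gamma$, they found a sharp threshold. Such sets have bounded size when $\gamma>1/3$, and can be arbitrarily large when $\gamma\le 1/3$.

Their theorem follows one pattern of labels as the margin decreases, and finds the point where that pattern becomes unbounded. Every other pattern has a threshold of its own. The theorem does not say where those thresholds lie, or what a hypothesis class can look like once the margin drops below $1/3$. This leads to our question:
\emph{At which margins does an infinite pattern of labels first become realizable?}

We answer this question at both ends of the range. First, we describe all classes with margin above $1/\sqrt{10}$, up to a bounded part. Second, we use this description to locate the threshold that follows $1/3$, and the first point at which thresholds accumulate. Third, we show that for small margins every real number is a threshold.

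\subsection{Model}

We identify a class of binary classifiers with a sign matrix $A$, whose rows are classifiers and whose columns are documents. Both index sets may be infinite.

\begin{definition}[Best margin]
An \emph{$R$-embedding} of $A$ assigns vectors $w_r$ to the rows and $x_s$ to the columns, in a real Hilbert space, such that
\[
\|w_r\|^2\le R,\qquad \|x_s\|^2\le R,\qquad A_{rs}\inner{w_r}{x_s}\ge 1\qquad\text{for all } r,s.
\]
The \emph{margin complexity} $\mc(A)$ is the infimum of such $R$. The \emph{best margin} of $A$ is $1/\mc(A)$.
\end{definition}

Let $\calH_\gamma(X)$ be the class of labelings of a point set $X$ by homogeneous linear classifiers with margin at least $\gamma$, as in \citet{bs}. Rescaling shows that its best margin is at least $\gamma$.

Two matrices are \emph{equivalent} if they differ by permuting, negating, or repeating rows and columns. Every matrix is equivalent to a \emph{reduced} one, in which no two rows and no two columns are equal or opposite. For a $0/1$ matrix $B$ we write
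\[
m(B)=\mc(J-2B),
\]
where $J$ is the all-ones matrix. We use three standard facts.
\begin{enumerate}
\item[(F1)] Margin complexity is invariant under equivalence and transposition, and does not increase on passing to a submatrix.
\item[(F2)] The value $\mc(A)$ is the supremum of $\mc$ over the finite submatrices of $A$. If it is finite, then $A$ has an $\mc(A)$-embedding. This follows from Tychonoff's theorem applied to Gram matrices.
\item[(F3)] If $B_{rs}=\inner{y_r}{z_s}$ and $\sup_r\|y_r\|\cdot\sup_s\|z_s\|\le\lambda$, then $m(B)\le1+2\lambda$. Indeed, rescale so that both suprema are at most $\sqrt\lambda$, and take $w_r=(1,\sqrt2\,y_r)$ and $x_s=(1,-\sqrt2\,z_s)$.
\end{enumerate}
We write $I_N$ for the identity matrix, $I_\infty$ for its countably infinite version, and $\oplus$ for the block-diagonal sum of $0/1$ matrices. Up to a global sign, $J-2I_N$ is the Leave-One-Out class on $N$ documents.

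\subsection{Our Results}

\begin{definition}[Critical margin]
A number $\gamma>0$ is \emph{critical} if it is the best margin of a class with infinitely many distinct classifiers. The \emph{margin spectrum} $\Sigma$ is the set of best margins of finite classes.
\end{definition}

Let $R_*=3.0073\ldots$ be the solution in $(3,3.01)$ of
\begin{equation}\label{eq:rstar}
R=\sqrt{R+1}\,\bigl(\sqrt{R-1}+\sqrt{R-3}\bigr).
\end{equation}
It is a root of $3R^4-4R^3-12R^2-8R-4$. Put $\gamma_*=1/R_*=0.33252\ldots$. Table~\ref{tab:main} summarizes our results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Margin} & $\gamma>1/3$ & $1/\sqrt{10}<\gamma\le1/3$ & $0<\gamma\le0.215$\\
\hline
\textbf{Critical values} & none & a sequence $1/3>\gamma_*>\cdots\to1/\sqrt{10}$ & every real number\\
\hline
\end{tabular}
\caption{The critical margins. The accumulation points of $\Sigma$ satisfy the same description.}
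\label{tab:main}
\end{table}

\textbf{Structure Above $1/\sqrt{10}$.}
For $\gamma>1/\sqrt{10}=0.316\ldots$, every class with margin $\gamma$ is equivalent to $J-2(B\oplus I_N)$, where the size of $B$ is bounded in terms of $\gamma$ alone (Theorem~\ref{thm:structure}). Below $1/3$, exact verification can require disclosure exponential in the dimension \citep{bs}. Our theorem shows that, down to $1/\sqrt{10}$, bounded disclosure still settles every label except those of one document type (Corollary~\ref{cor:verify}).

\textbf{The Largest Critical Margins.}
No critical margin lies strictly between $\gamma_*$ and $1/3$, and $1/\sqrt{10}$ is the largest accumulation point of critical margins. Listed in decreasing order, the part of $\Sigma$ above $1/\sqrt{10}$ is well ordered, with order type $\omega^2$. See Theorem~\ref{thm:top}.

\textbf{An Interval of Critical Margins.}
For every real $\gamma\in(0,0.215]$, we construct a countable class whose best margin is exactly $\gamma$ (Theorem~\ref{thm:interval}). Hence $\Sigma$ is dense in this interval. We do not determine the critical margins between $0.215$ and $1/\sqrt{10}$.

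\begin{remark*}
The least $\lambda$ in (F3) is the factorization norm of $B$, which equals its norm as a Schur multiplier. Our construction shows that every real $\lambda\ge\sqrt{3.3}=1.816\ldots$ is the factorization norm of a countable $0/1$ matrix.
\end{remark*}

\subsection{Related Work}

Margin complexity was studied systematically by \citet{lmss}. Best margins have been computed for particular classes. \citet{fsss} found the value $N/(3N-4)$ for the Leave-One-Out class, so $1/3$ was known to be an accumulation point of $\Sigma$. Recently, \citet{bbkp} found the asymptotics for the class of all $k$-element sets. We know of no earlier study of the set of all best margins.

Every sufficiently large class contains a large identity, co-identity, or triangular submatrix \citep{doov}. \citet{hs} recently gave strong quantitative forms of this theorem. Together with the bound of \citet{bs}, it readily gives the first column of Table~\ref{tab:main}. Our contribution is the other two columns.

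The closest line of work concerns the set of norms of idempotent Schur multipliers. \citet{livshits} showed that this set omits the interval $(1,2/\sqrt3)$, using the same $2\times2$ matrix $P$ that appears below. \citet{levene} found its seven smallest elements, and asked whether it is countable or, at the other extreme, contains a half-line. Theorem~\ref{thm:interval} gives such a half-line. We know of no earlier answer.

Two of our ideas come from spectral graph theory. \citet{hoffman} showed that the limit points of spectral radii of graphs below $\sqrt{2+\sqrt5}$ form an increasing sequence. \citet{shearer} showed that every larger number is a limit point, and our greedy choice of parameters in Section~\ref{sec:interval} is modeled on his. The idea of negating vectors until a graph has bounded degree comes from work on equiangular lines \citep{bdks,jtyzz}, where the expression $1/(1+2\lambda)$ also arises. In that setting all inner products are prescribed up to sign. Here we have only inequalities, and only between rows and columns.

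\section{Structure Above $1/\sqrt{10}$}\label{sec:structure}

In this section we show that a class with margin above $1/\sqrt{10}$ has at most one unbounded part. Let
\[
P=\begin{pmatrix}1&1\\1&0\end{pmatrix}.
\]
Submatrices are always taken up to permutations of rows and columns.

\begin{theorem}\label{thm:structure}
For every $R<\sqrt{10}$ there is a constant $K$ with the following property. Every sign matrix $A$ with $\mc(A)\le R$ is equivalent to $J-2(B\oplus I_N)$, where $N$ may be zero or infinite, and:
\begin{enumerate}
\item \textbf{(Bounded Core)} $B$ has at most $K$ rows and at most $K$ columns.
\item \textbf{(Dichotomy)} Either $B$ contains $P$, or $B$ consists of at most one zero row and at most one zero column.
\end{enumerate}
\end{theorem}

\subsection{Four Obstructions}

The following is an infinite form of the skew-obtuse lemma of \citet{bs}. It also records the limits of the two families, which lets us compare them with the rest of the class.

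\begin{lemma}[Limits of a Skew-Obtuse Family]\label{lem:limit}
For $i\in\N$, suppose that $\|w_i\|^2\le R_1$ and $\|x_i\|^2\le R_2$, that $\inner{w_i}{x_i}\le-1$, and that $\inner{w_i}{x_j}\ge1$ for $j\neq i$. Pass to a subsequence along which $w_i\to c$ and $x_i\to o$ weakly. Then
\[
\inner co\ge1\qquad\text{and}\qquad\sqrt{(R_1-\|c\|^2)(R_2-\|o\|^2)}\ge1+\inner co .
\]
In particular, $\sqrt{R_1R_2}\ge3$.
\end{lemma}

\begin{proof}
Letting $j\to\infty$ and then $i\to\infty$ gives the first inequality. Weak convergence gives
\[
\limsup\|w_i-c\|^2\le R_1-\|c\|^2,\qquad \limsup\|x_i-o\|^2\le R_2-\|o\|^2,
\]
and $\limsup\inner{w_i-c}{x_i-o}\le-1-\inner co$. The second inequality follows by Cauchy--Schwarz. Finally, Cauchy--Schwarz in the plane gives
\begin{equation}\label{eq:cs}
\sqrt{R_1R_2}\ge\sqrt{ab}+\sqrt{(R_1-a)(R_2-b)}\qquad(0\le a\le R_1,\ 0\le b\le R_2).
\end{equation}
Take $a=\|c\|^2$ and $b=\|o\|^2$.
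\end{proof}

Together with (F3), this gives $m(I_\infty)=3$. Let $T_N$ be the triangular matrix whose $(i,j)$ entry is $1$ exactly when $i\le j$. Let $E_{k,l}$ be $I_k\oplus I_l$ with one extra row, which is $1$ on the first block and $0$ on the second.

\begin{lemma}[Obstructions]\label{lem:obstructions}
We have $m(E_{\infty,\infty})=\sqrt{10}$. Each of the matrices $I_\infty\oplus(J-I_\infty)$, $\ P\oplus P\oplus\cdots$, and $T_\infty$ has $m\ge\sqrt{10}$.
\end{lemma}

The proof is in Appendix~\ref{apx:obstructions}.

\subsection{Proof of the Structure Theorem}

We use the following Ramsey theorem \citep[Corollary 2.4]{doov}; see also \citet[Section 1.2]{hs}. For every $q$ there is a number $\rho(q)$ such that every $0/1$ matrix with at least $\rho(q)$ distinct rows contains $I_q$, $J-I_q$, or $T_q$. By transposition, the same holds with distinct columns.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
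By Lemma~\ref{lem:obstructions} and (F2), there is $n\ge2$ such that each of
\[
E_{n,n},\qquad I_n\oplus(J-I_n),\qquad P^{\oplus n},\qquad T_n
\]
has $m>R$. Assume that $A$ is reduced, and write $A=J-2D$. By (F1), $D$ contains none of these matrices or their transposes, and this remains true after we negate rows or columns of $A$.

Put $q=(2n+2)n$. If $D$ has fewer than $\rho(q)$ rows, then it has at most $2^{\rho(q)}$ columns. Its rows and columns then contain boundedly many ones, and we skip to the last step. Otherwise, after negating $A$ if necessary, $D$ contains $I_q$ on rows $U=\{u_1,\dots,u_q\}$ and columns $V=\{v_1,\dots,v_q\}$.

\textbf{Choosing signs:} A row outside $U$ cannot have both $n$ ones and $n$ zeros on $V$, since this would give $E_{n,n}$. Negate rows outside $U$ so that every row has fewer than $n$ ones on $V$. In the same way, negate columns outside $V$ so that every column has fewer than $n$ ones on $U$. The second operation does not affect the first.

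\textbf{Bounding degrees:} Suppose that a row $w$ has at least $\rho(n)$ ones. The corresponding columns are distinct. Hence some $n$ of them, say $V'$, form $I_n$ or $J-I_n$ with a set $U'$ of $n$ rows.

Discard each index $i$ for which $v_i$ has a one in $U'\cup\{w\}$ or $u_i$ has a one in $V'$. This includes every $i$ with $u_i\in U'\cup\{w\}$ or $v_i\in V'$. At most $(2n+1)n$ indices are discarded, so at least $n$ remain. If $U'\times V'$ is $J-I_n$, then the remaining indices complete it to $I_n\oplus(J-I_n)$. If it is $I_n$, then $w\notin U'$, and the remaining indices and $w$ complete it to $E_{n,n}$. Both are impossible. So every row has fewer than $\rho(n)$ ones, and by symmetry so does every column.

\textbf{Bounding the core:} View $D$ as a bipartite graph. Its degrees are at most some $\Delta\ge2$ that depends only on $R$. Call a vertex \emph{special} if its component has at least three vertices.

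A special vertex is within distance one of a vertex $y$ with two neighbors $z,z'$. Since $A$ is reduced, some vertex $y'$ is adjacent to exactly one of $z,z'$. These four vertices form a copy of $P$ within distance three of the special vertex. If there were more than $n\Delta^8$ special vertices, we could choose $n$ of them at pairwise distance at least eight. Their copies of $P$ would form $P^{\oplus n}$, which is impossible.

There is at most one isolated row and at most one isolated column. Let $B$ consist of these and the special vertices. All other components are single edges, and they form $I_N$.
\end{proof}

\subsection{Verification Below $1/3$}

Say that two documents have the same \emph{type} if their columns in $\calH_\gamma(X)$ are equal or opposite. The label of one then determines the label of the other.

\begin{corollary}\label{cor:verify}
For every $\gamma>1/\sqrt{10}$ there is a constant $K$ such that the following hold for every finite set $X$, in any dimension.
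\begin{enumerate}
\item \textbf{(Verification)} For every report $g\in\calH_\gamma(X)$ there is a set $C$ of at most $K+4$ documents such that any $f\in\calH_\gamma(X)$ agreeing with $g$ on $C$ differs from $g$ on at most one type.
\item \textbf{(Size)} $|\calH_\gamma(X)|\le2|X|+2K$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:structure} with $R=1/\gamma$. Each classifier is, up to sign, one of at most $N+K\le|X|+K$ rows. This gives the second claim.

Let $C$ contain one document for each column of $B$ and for three columns of $I_N$. If $N<3$, take all columns, and then $f=g$. Add a document for the column of $I_N$ in which the row of $g$ has a one, if there is such a column. Every row has at most one $1$ in the columns of $I_N$. So agreement on three of these columns forces $f$ and $g$ to carry the same sign. They can then differ only in the column of $I_N$ where the row of $f$ has a one.
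\end{proof}

The size bound fails at $\gamma=1/\sqrt{10}$. For $n\ge4$, take the $n-1$ points $(1,-\sqrt2\,e_i)/\sqrt3$ and a unit vector $e$ in a new coordinate. The vectors $\pm\sqrt3\,(1,\sqrt2\,e_i)\pm e$ and $\pm\sqrt3\,(1,0)\pm e$ give $4n$ distinct labelings with margin at least $1/\sqrt{10}$.

\section{The Largest Critical Margins}\label{sec:top}

We now prove the first two columns of Table~\ref{tab:main}.

\begin{theorem}\label{thm:top}
Let $\mathcal C$ be either the set of critical margins or the set of accumulation points of $\Sigma$.
\begin{enumerate}
\item \textbf{(First Gap)} The two largest elements of $\mathcal C$ are $1/3$ and $\gamma_*$.
\item \textbf{(First Limit)} The elements of $\mathcal C$ above $1/\sqrt{10}$ form an infinite decreasing sequence with limit $1/\sqrt{10}$.
\item \textbf{(Order Type)} In decreasing order, $\Sigma\cap(1/\sqrt{10},1]$ is well ordered with type $\omega^2$.
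\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:structure}, every nontrivial core contains $P$. The next lemma, proved in Appendix~\ref{apx:second}, computes the cost of this core.

\begin{lemma}\label{lem:second}
$m(P\oplus I_\infty)=R_*$.
\end{lemma}

To obtain accumulation points, we must also show that finite pieces do not already attain the limiting value. Let $B$ be a $0/1$ matrix with a marked zero entry. Form $B[N]$ by replacing the marked row and the marked column with $N$ copies each, and placing $I_N$ on the block where the copies meet.

\begin{lemma}\label{lem:strict}
If $m(B[1])<m(B[\infty])<\infty$, then $m(B[N])<m(B[\infty])$ for every finite $N$.
\end{lemma}

\begin{proof}
Let $N\ge2$ and $R=m(B[\infty])$. Take an $R$-embedding of $J-2B[\infty]$, and let $c,o$ be the limits that Lemma~\ref{lem:limit} gives for the marked block. Let $g_1,\dots,g_N$ be unit vectors in a new orthogonal subspace, with pairwise inner products $-1/(N-1)$. Assign to the marked rows and columns of $B[N]$ the vectors
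\[
c+\sqrt{R-\|c\|^2}\,g_i\qquad\text{and}\qquad o-\sqrt{R-\|o\|^2}\,g_i,
\]
and keep all other vectors. By Lemma~\ref{lem:limit}, this is an $R$-embedding in which the off-diagonal inner products of the marked block are at least $1+2/(N-1)$.

Next take an $R'$-embedding of $J-2B[1]$ with $R'<R$, and repeat its marked row and column $N$ times. These vectors satisfy all sign constraints except the off-diagonal ones in the marked block, where the inner products are at least $-R$.

Form the direct sum of the two systems with weights $\sqrt{1-\varepsilon}$ and $\sqrt\varepsilon$. For small $\varepsilon>0$ all sign constraints hold, and the squared norms are at most $(1-\varepsilon)R+\varepsilon R'<R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
We work with margin complexities, the reciprocals of margins.

\textbf{Finitely many limits:} Fix $R<\sqrt{10}$. By Theorem~\ref{thm:structure}, the values $\mc(A)\le R$ of finite matrices lie in finitely many nondecreasing sequences $(m(B\oplus I_N))_N$. They are therefore well ordered. Each of their accumulation points is one of the finitely many numbers $m(B\oplus I_\infty)$, and so is each value $\mc(A)\le R$ of an infinite class. If $B$ contains $P$, then this number is at least $R_*$ by Lemma~\ref{lem:second}. Otherwise $B\oplus I_\infty$ is a submatrix of $I_\infty$, and the number is $3$.

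\textbf{The values $3$ and $R_*$:} These are attained by $I_\infty$ and $P\oplus I_\infty$. We have $m(I_1)=1$. Also $m(P\oplus I_1)\le\sqrt3$, by using orthogonal vectors for the three columns. So Lemma~\ref{lem:strict} and (F2) show that both values are accumulation points.

\textbf{Infinitely many limits:} The extra row of $E_{1,\infty}$ repeats another row, so $m(E_{1,\infty})=3$. By Lemmas~\ref{lem:obstructions} and~\ref{lem:strict}, $m(E_{k,\infty})<\sqrt{10}$ for every finite $k$. By (F2), these values tend to $\sqrt{10}$.

The extra row of $E_{k,1}$ is the complement of another row, so $m(E_{k,1})\le3$. For $k\ge2$ the matrix $E_{k,\infty}$ contains $P\oplus I_\infty$, so $m(E_{k,\infty})>3$. Applying Lemma~\ref{lem:strict} to the second block shows that $m(E_{k,\infty})$ is an accumulation point of the values $m(E_{k,l})$.

This proves the first two claims. The values of finite matrices below $\sqrt{10}$ are well ordered, have finitely many accumulation points below each $R<\sqrt{10}$, and have infinitely many in total. Hence their order type is $\omega^2$.
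\end{proof}

\section{An Interval of Critical Margins}\label{sec:interval}

In this section we link infinitely many Leave-One-Out classes into a chain. The sizes of the links act as the digits of a real number.

\begin{theorem}\label{thm:interval}
For every real $L\ge3.3$ there is a countable $0/1$ matrix $B$, with infinitely many distinct rows, that has factorization norm $\sqrt L$ and satisfies $m(B)=1+2\sqrt L$. Consequently, every $\gamma\in(0,0.215]$ is critical and is an accumulation point of $\Sigma$.
\end{theorem}

\subsection{The Chain}

Fix integers $j_0,j_1,\ldots\ge0$ and sizes $N_1,N_2,\ldots\in\{4,5,\dots,\infty\}$. Put $p_k=1/N_k$ and $[\infty]=\N$. Define
\[
U_0=\N^{j_0}\times\N,\qquad V_k=U_{k-1}\times[N_k],\qquad U_k=V_k\times\N^{j_k}\times\N\qquad(k\ge1).
\]
The rows of $B$ form the disjoint union of the sets $U_k$. The columns form the disjoint union of the sets $V_k$ and the \emph{leaves} $\ell_{k,i,n}$, where $k\ge0$, $1\le i\le j_k$ and $n\in\N$. The row $u=(v,n_1,\dots,n_{j_k},n)\in U_k$ has ones in exactly the following columns:
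\begin{itemize}
\item the column $v\in V_k$ (omitted when $k=0$);
\item the leaves $\ell_{k,i,n_i}$ for $1\le i\le j_k$;
\item the columns $(u,t)\in V_{k+1}$ for $t\in[N_{k+1}]$.
\end{itemize}
The last item makes all rows distinct. The margin of $B$ is governed by the function
\[
\chi(r,p)=\frac{(1-p-pr)^2}{r}=p^2(1+r)+(1-p)^2\,\frac{1+r}{r}-1 .
\]
On the range $0<r\le3$, $0\le p\le1/4$, it is convex in $r$ and decreasing in each variable.

\begin{lemma}[Upper Bound]\label{lem:upper}
Define
\begin{equation}\label{eq:rec}
r_0=L-1-j_0,\qquad r_k=L-2-j_k-\chi(r_{k-1},p_k).
\end{equation}
If every $r_k$ is positive, then $B$ has factorization norm at most $\sqrt L$.
\end{lemma}

\begin{proof}
Take orthonormal vectors $e_u$ and $e_\ell$ for all rows $u$ and leaves $\ell$. For each $u\in U_{k-1}$, take unit vectors $g_{u,t}$, $t\in[N_k]$, in a new orthogonal subspace, with pairwise inner products $-p_k/(1-p_k)$.

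Write $a=1+r_{k-1}$ and $p=p_k$. Assign to a leaf $\ell$ the vector $e_\ell$, and to a column $(u,t)\in V_k$ the unit vector
\[
\frac{1}{\sqrt a}\,e_u+\sqrt{1-1/a}\;g_{u,t}.
\]
Assign to a row $u'=((u,t),n_1,\dots,n_{j_k},n)\in U_k$ the vector
\[
p\sqrt a\,e_u+\frac{1-p}{\sqrt{1-1/a}}\,g_{u,t}+\sum_{i=1}^{j_k}e_{\ell_{k,i,n_i}}+\sqrt{1+r_k}\;e_{u'},
\]
omitting the first two terms when $k=0$. By \eqref{eq:rec}, its squared norm is $L$. Its inner product with the column $(u,t)$ is $p+(1-p)=1$, and with $(u,t')$ for $t'\ne t$ it is $p-p=0$. Its inner product is $1$ with its own leaves and with the columns $(u',\cdot)$. It is orthogonal to all other columns.
\end{proof}

The number $1+r_k$ is the squared norm that a row of level $k$ has left for separating itself from the other rows of that level. The next lemma says that no embedding can leave more, even one that only satisfies the margin inequalities. Its proof uses a martingale decomposition and is given in Appendix~\ref{apx:lower}.

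\begin{lemma}[Lower Bound]\label{lem:lower}
Suppose that $m(B)\le R$, and put $L'=(R-1)^2/4$. Then there are positive numbers $s_0,s_1,\dots$ such that $s_0\le L'-1-j_0$ and
\[
s_k\le L'-2-j_k-\chi(s_{k-1},p_k)\qquad\text{whenever } s_{k-1}\le3 .
\]
\end{lemma}

\subsection{Choosing the Parameters}

We steer the recursion \eqref{eq:rec} into a range where it is unstable, so that any decrease of $L$ eventually makes a term negative.

\begin{lemma}\label{lem:greedy}
For every $L\ge3.3$, the parameters can be chosen so that $1/2\le r_k\le2$ for all $k$, and $r_k\le0.7$ for all large $k$.
\end{lemma}

\begin{proof}
Given $j_k$ and $r_{k-1}\in[1/2,2]$, let $N_k$ be the largest element of $\{4,5,\dots,\infty\}$ for which $r_k\ge1/2$. By monotonicity and continuity, it exists as soon as some element qualifies.

If $N_k=\infty$, then $r_k=L-2-j_k-1/r_{k-1}$. If $N_k$ is finite, then maximality gives $r_k<1/2+G(r_{k-1},N_k)$, where, with $\sigma=\frac1N+\frac1{N+1}$,
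\[
G(r,N)=\chi\Bigl(r,\frac1{N+1}\Bigr)-\chi\Bigl(r,\frac1N\Bigr)=\frac{(2-\sigma)/r+2-2\sigma-\sigma r}{N(N+1)}.
\]
The numerator is decreasing in $r$. It equals $6-4.5\sigma$ at $r=1/2$, and $4-4\sigma$ at $r=1$. Therefore:
\begin{itemize}
\item $G<0.2$ if $r\ge1/2$ and $N\ge4$;
\item $G<0.08$ if $r\ge1/2$ and $N\ge9$, or if $r\ge1$ and $N\ge6$.
\end{itemize}
Let $j\ge0$ be the integer for which $h=L-2-j$ lies in $[1.3,2.3)$.

\textbf{Case $h<2$:} Take $j_0=j+1$, so that $r_0=h$, and take $j_k=j$ for $k\ge1$. The size $4$ always qualifies, because $\chi(1/2,1/4)=25/32\le h-1/2$. Since $h-1/r\le r-(2-h)$, we get
\[
r_k\le\max\{0.7,\ r_{k-1}-(2-h)\},
\]
which proves the claim.

\textbf{Case $h\ge2$:} Take $j_0=j+2$ and $j_1=j+1$. Then $r_0=h-1\in[1,1.3)$ and $r_1=r_0-\chi(r_0,p_1)$. Since $\chi(1,1/6)=4/9$, we have $N_1\ge6$, and so $r_1\le\max\{0.58,\,r_0-1/r_0\}=0.58$. Take $j_k=j$ for $k\ge2$. Since $\chi(1/2,1/9)=25/18\le h-1/2$, we have $N_k\ge9$. By induction, $r_k\le\max\{0.58,\,2.3-1/0.58\}=0.58$.
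\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
Choose the parameters by Lemma~\ref{lem:greedy}. Lemma~\ref{lem:upper} and (F3) give $m(B)\le1+2\sqrt L$.

Suppose that this inequality is strict. Apply Lemma~\ref{lem:lower} with $R=m(B)$, and put $\varepsilon=L-L'>0$ and $\delta_k=r_k-s_k$. Then $\delta_0\ge\varepsilon$. If $\delta_{k-1}\ge0$, then $s_{k-1}\le2$, and the convexity of $\chi$ gives
\[
\delta_k\ge\varepsilon+\chi(s_{k-1},p_k)-\chi(r_{k-1},p_k)\ge\varepsilon+\Bigl(\frac{(1-p_k)^2}{r_{k-1}^2}-p_k^2\Bigr)\delta_{k-1}.
\]
The factor in parentheses is always positive, so every $\delta_k$ is positive. For large $k$ the factor is at least $(0.75/0.7)^2-1/16>1$. Hence $\delta_k\to\infty$, which contradicts $\delta_k<r_k\le2$.

Thus $m(B)=1+2\sqrt L$, and by (F3) the factorization norm is exactly $\sqrt L$. Since $1/(1+2\sqrt{3.3})>0.215$, every $\gamma\in(0,0.215]$ is critical. By (F2), every critical margin lies in the closure of $\Sigma$. So $\Sigma$ is dense in this interval.
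\end{proof}

\section{Conclusion}

The verification threshold $1/3$ is the first term of a sequence of critical margins that decreases to $1/\sqrt{10}$. Throughout that range, the Leave-One-Out class is the only unbounded part that a hypothesis class can have. At $0.215$ and below, every margin is critical.

The range between $0.215$ and $1/\sqrt{10}$ remains open, and we have not optimized the constant $0.215$. It would be interesting to locate the first point where $\Sigma$ stops being well ordered, and the first interval in which it is dense. Our bound on the core comes from compactness and Ramsey theory. Its true growth as $\gamma$ approaches $1/\sqrt{10}$ is also open.

\appendix

\section{Proof of Lemma~\ref{lem:obstructions}}\label{apx:obstructions}

\begin{proof}
For each lower bound, fix an $R$-embedding of the corresponding sign matrix.

\textbf{The matrix $T_\infty$:} Pass to a subsequence along which the rows and columns converge weakly to $c$ and $o$. Taking the limits in one order gives $\inner co\ge1$, and in the other order gives $\inner co\le-1$. So no embedding exists.

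\textbf{The matrix $P\oplus P\oplus\cdots$:} In each copy of $P$, the two rows have opposite signs on the second column. Their vectors are therefore at distance at least $2/\sqrt R$, and their midpoint has squared norm at most $R-1/R$. These midpoints and the first columns of the copies satisfy the hypotheses of Lemma~\ref{lem:limit}. Hence $(R-1/R)R\ge9$.

\textbf{Two blocks:} Each remaining matrix has two infinite diagonal blocks. Let $c_i,o_i$ be weak limits of the rows and columns of block $i$, for $i=1,2$. Lemma~\ref{lem:limit}, applied with negated rows for the block $J-I_\infty$, gives $(R-\|c_i\|^2)(R-\|o_i\|^2)\ge4$. Put
\[
C=\tfrac12(\|c_1\|^2+\|c_2\|^2),\qquad O=\tfrac12(\|o_1\|^2+\|o_2\|^2).
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:two}
\sqrt{(R-C)(R-O)}\ge2 .
\end{equation}

For $I_\infty\oplus(J-I_\infty)$ we have $\inner{c_2}{o_2}\le-1$, and the other three products $\inner{c_i}{o_j}$ are at least $1$. Hence
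\[
4\le\inner{c_1}{o_1+o_2}+\inner{c_2}{o_1-o_2}\le\sqrt{2C}\sqrt{4O}.
\]
So $\sqrt{CO}\ge\sqrt2$. Now \eqref{eq:cs} and \eqref{eq:two} give $R\ge2+\sqrt2>\sqrt{10}$.

For $E_{\infty,\infty}$ all four products are at least $1$. So $c=(c_1+c_2)/2$ and $o=(o_1+o_2)/2$ satisfy $\inner co\ge1$. The extra row gives $\|o_1-o_2\|\ge2/\sqrt R$. Hence $O\ge\|o\|^2+1/R$, and also $C\ge\|c\|^2$. By \eqref{eq:two} and \eqref{eq:cs},
\[
3\le\|c\|\|o\|+\sqrt{(R-\|c\|^2)(R-1/R-\|o\|^2)}\le\sqrt{R^2-1}.
\]

\textbf{Upper bound for $E_{\infty,\infty}$:} Let $R=\sqrt{10}$. Rescale a $3$-embedding of $J-2(I_\infty\oplus I_\infty)$ so that the squared norms are at most $R$ for rows and at most $9/R$ for columns. Add a coordinate that is $-1/\sqrt R$ on the columns of the first block, $1/\sqrt R$ on those of the second, and $0$ on the rows. Let the extra row be $\sqrt R$ in this coordinate and $0$ elsewhere. The columns now have squared norm at most $10/R=R$, so this is an $R$-embedding.
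\end{proof}

\section{Proof of Lemma~\ref{lem:second}}\label{apx:second}

\begin{proof}
We use index $0$ for the block $I_\infty$ and indices $1,2$ for $P$. Put
\[
S=\begin{pmatrix}1&1&1\\1&-1&-1\\1&-1&1\end{pmatrix},\qquad
a_0=\sqrt{\frac{R_*-3}2},\quad a_1=\sqrt{\frac{R_*+1}2},\quad a_2=\sqrt{\frac{R_*-1}2}.
\]
Define the positive numbers $\kappa_0=a_1-a_0$, $\kappa_1=a_0+a_2$ and $\kappa_2=a_1-a_2$. By \eqref{eq:rstar},
\begin{equation}\label{eq:kappa}
\kappa_1a_1=R_*/2,\qquad \sum_i\kappa_ia_i=2\kappa_1a_1-a_0^2-a_2^2=2 .
\end{equation}
The vectors $k=(\kappa_0,-\kappa_1,-\kappa_2)^T$ and $b=(-a_0,a_1,a_2)^T$ then satisfy
\[
Sk=2b,\qquad b^Tk=-2,\qquad k^TSk=-4 .
\]

\textbf{Upper bound:} The matrix $S+bb^T$ annihilates $k$, and $k_1\ne0$. Its principal submatrix on $\{0,2\}$ has positive diagonal and determinant $(a_0+a_2)^2>0$. So $S+bb^T$ is positive semidefinite, and is the Gram matrix of some vectors $y_0,y_1,y_2$.

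Put $w_i=(y_i,b_i)$ and $x_i=(y_i,-b_i)$. Then $\inner{w_i}{x_j}=S_{ij}$, and the squared norms $S_{ii}+2b_i^2$ are $R_*-2$, $R_*$ and $R_*$. Use $w_1,w_2,x_1,x_2$ for $P$. For $I_\infty$, use $w_0+\sqrt2\,e_n$ and $x_0-\sqrt2\,e_n$, with new orthonormal vectors $e_n$. This is an $R_*$-embedding.

\textbf{Lower bound:} Suppose that there is an $R$-embedding with $R<R_*$. Let $w_1,w_2,x_1,x_2$ be the vectors of $P$, and let $w_0,x_0$ be the limits from Lemma~\ref{lem:limit}. Then $S_{ij}\inner{w_i}{x_j}\ge1$ for all $i,j$. Put $y_i=(w_i+x_i)/2$, $z_i=(w_i-x_i)/2$, and
\[
H_{ij}=\inner{y_i}{y_j}-\inner{z_i}{z_j}=\tfrac12\bigl(\inner{w_i}{x_j}+\inner{w_j}{x_i}\bigr).
\]
Since $S$ is symmetric, $S_{ij}H_{ij}\ge1$. Write $H_{ii}=S_{ii}(1+\eta_i)$ with $\eta_i\ge0$. For $i\neq j$ the sign of $k_ik_j$ is $-S_{ij}$, so
\begin{equation}\label{eq:H}
k^THk\le-4+\kappa_0^2\eta_0-\kappa_1^2\eta_1+\kappa_2^2\eta_2 .
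\end{equation}

Lemma~\ref{lem:limit} and the AM--GM inequality give $\frac12(\|w_0\|^2+\|x_0\|^2)\le R-2-\eta_0$. Since $\|z_i\|^2=\frac14(\|w_i\|^2+\|x_i\|^2)-\frac12H_{ii}$ and $R<R_*$, we obtain
\[
\|z_0\|^2<a_0^2-\eta_0,\qquad\|z_1\|^2<a_1^2+\eta_1/2,\qquad\|z_2\|^2<a_2^2-\eta_2/2 .
\]
By Cauchy--Schwarz and \eqref{eq:kappa},
\begin{equation}\label{eq:z}
\Bigl\|\sum_ik_iz_i\Bigr\|^2\le2\sum_i\frac{\kappa_i}{a_i}\|z_i\|^2<4-\frac{2\kappa_0}{a_0}\eta_0+\frac{\kappa_1}{a_1}\eta_1-\frac{\kappa_2}{a_2}\eta_2 .
\end{equation}
The left sides of \eqref{eq:H} and \eqref{eq:z} add up to $\|\sum_ik_iy_i\|^2\ge0$. Therefore
\[
0<\frac{\kappa_0\eta_0}{a_0}(\kappa_0a_0-2)+\frac{\kappa_1\eta_1}{a_1}(1-\kappa_1a_1)+\frac{\kappa_2\eta_2}{a_2}(\kappa_2a_2-1).
\]
By \eqref{eq:kappa}, $\kappa_1a_1>3/2$ and $\kappa_0a_0+\kappa_2a_2<1/2$. So no term on the right is positive, a contradiction.
\end{proof}

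\section{Proof of Lemma~\ref{lem:lower}}\label{apx:lower}

\begin{proof}
Fix an $R$-embedding of $J-2B$. Call a row and a column \emph{adjacent} if their entry in $B$ is $1$. Adjacent pairs have inner product at most $-1$, and all other row--column pairs have inner product at least $1$.

\textbf{A random path:} Fix an integer $M$, and replace every coordinate range $\N$ by $[M]$. Draw coordinates independently and uniformly, in the order in which they occur in the tuples. This produces random elements $u_0,v_1,u_1,v_2,\dots$, each extending the previous one. Let $W_k$ and $X_k$ be the vectors of $u_k$ and $v_k$, and let $Y_{k,i}$ be the vector of the $i$-th leaf of $u_k$.

Let $\calF_t$ be generated by the first $t$ coordinates. For each of these random vectors $Z$, put
\[
\Delta_tZ=\E[Z\mid\calF_t]-\E[Z\mid\calF_{t-1}],\qquad e_t(Z)=\E\|\Delta_tZ\|^2 .
\]
Martingale differences are orthogonal, so
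\begin{equation}\label{eq:mart}
\|\E Z\|^2+\sum_te_t(Z)\le R,\qquad |\E\inner{Z'}{\Delta_tZ}|\le\sqrt{e_t(Z')\,e_t(Z)} .
\end{equation}
Let $M\to\infty$ along a subsequence on which the countably many numbers $e_t(Z)$ and $\|\E Z\|^2$ all converge. In the inequalities below, these symbols denote the limits.

\textbf{Local constraints:} A conditional expectation is an average over redrawn coordinates. Suppose that we redraw one member of an adjacent pair, including a shared coordinate with range $[M]$. The pair stays adjacent with probability at most $1/M$. So its expected inner product rises from at most $-1$ to at least $1-(R+1)/M$.

Let $\tau(k)$ be the step that draws the last coordinate of $u_k$, and let $\tau(k,i)$ be the step that draws its $i$-th leaf. Redrawing the leaf and using \eqref{eq:mart} gives
\begin{equation}\label{eq:c1}
e_{\tau(k,i)}(W_k)\,e_{\tau(k,i)}(Y_{k,i})\ge4 .
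\end{equation}
Now let $k\ge1$ and $t=\tau(k-1)$, so that step $t+1$ draws the last coordinate of $v_k$. Redrawing coordinate $t$ of the row $u_{k-1}$ gives
\begin{equation}\label{eq:c2}
e_t(W_{k-1})\,e_t(X_k)\ge4 .
\end{equation}
Redrawing coordinates $t$ and $t+1$ of the column $v_k$ gives
\begin{equation}\label{eq:c3}
\sqrt{e_t(W_k)\,e_t(X_k)}+\sqrt{e_{t+1}(W_k)\,e_{t+1}(X_k)}\ge2 .
\end{equation}
Finally, redraw only coordinate $t+1$ of $v_k$. The column is unchanged with probability $p_k$, and otherwise it is not adjacent to $u_k$. (If $N_k=\infty$, the probability is $1/M$, which tends to $p_k=0$.) With $\alpha=\E\inner{W_k}{X_k}\le-1$, the expected inner product rises by at least $(1-p_k)(1-\alpha)$. Hence
\begin{equation}\label{eq:c4}
\sqrt{e_{t+1}(W_k)\,e_{t+1}(X_k)}\ge2(1-p_k).
\end{equation}

\textbf{Removing the means:} Let $\mu_1$ be the infimum of $\|\E Z\|^2$ over the random rows, and let $\mu_2$ be the infimum over the random columns, including leaves. Independent copies of a random row and a random column are adjacent with probability at most $1/M$. So $\mu_1\mu_2\ge1$. By AM--GM, $\mu_1+\mu_2\ge2$ and $(R-\mu_1)(R-\mu_2)\le(R-1)^2$.

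By \eqref{eq:c2}, $R-\mu_2>0$. Divide all values $e_t$ of columns by $R-\mu_2$, and multiply those of rows by $(R-\mu_2)/4$. Denote the results by $\bar e_t$. They sum to at most $1$ for each column, and to at most $L'$ for each row. The right sides of \eqref{eq:c1}--\eqref{eq:c4} become $1$, $1$, $1$ and $1-p_k$.

\textbf{The recursion:} Put $s_k=\bar e_{\tau(k)}(W_k)-1$. By \eqref{eq:c1}, each leaf step contributes at least $1$ to the sum for $W_k$. In particular, $s_0\le L'-1-j_0$.

For $k\ge1$, write $t=\tau(k-1)$, $p=p_k$, $a=1+s_{k-1}$, and
\[
x=\bar e_t(X_k),\quad x'=\bar e_{t+1}(X_k),\quad y=\bar e_t(W_k),\quad y'=\bar e_{t+1}(W_k).
\]
Our constraints say that
\[
ax\ge1,\qquad x+x'\le1,\qquad\sqrt{xy}+\sqrt{x'y'}\ge1,\qquad\sqrt{x'y'}\ge1-p .
\]
The last one gives $x'>0$. Hence $x<1$ and $a>1$, so $s_{k-1}$ is positive.

Suppose now that $s_{k-1}\le3$. Then $\theta=pa\le1$ and $\nu=(1-p)a/(a-1)\ge1$. Put
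\[
Q=\theta p+\nu(1-p)=\frac{\theta^2}{a}+\nu^2\Bigl(1-\frac1a\Bigr)=1+\chi(s_{k-1},p).
\]
Adding the last two constraints with weights $\theta$ and $\nu-\theta$, and applying Cauchy--Schwarz, gives
\[
Q\le\theta\sqrt{xy}+\nu\sqrt{x'y'}\le\sqrt{y+y'}\,\sqrt{\theta^2x+\nu^2(1-x)}\le\sqrt{y+y'}\,\sqrt Q .
\]
The final step uses $x\ge1/a$ and $\nu\ge\theta$. Thus $y+y'\ge Q$.

The steps $t$, $t+1$, $\tau(k,1),\dots,\tau(k,j_k)$ and $\tau(k)$ are distinct. Summing their contributions for $W_k$ gives
\[
1+\chi(s_{k-1},p_k)+j_k+(1+s_k)\le L',
\]
as required.
\end{proof}

\end{document}
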